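# The Size of Linear and Semidefinite Approximation Schemes for Multi-Standard Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-StQP asks for the maximum of a quadratic form over a product of $m$ simplices, here with $n$ vertices each. We study relaxations whose feasible set does not depend on the objective and whose error is at most $\varepsilon$ times the range of the objective. For fixed $m$ and $\varepsilon$ and growing $n$, the smallest such linear program has $\Theta(n^\kappa)$ inequalities, where $\kappa$ is an integer. For $m=1$ we find $\kappa=\lceil 1/\varepsilon\rceil+1$. For all $m$ and $\varepsilon\le 1/3$ we find $\kappa=m(\sqrt{1+1/\varepsilon}-1)^2+O(m\varepsilon+\sqrt{m/\varepsilon})$. For small $\varepsilon$, semidefinite relaxations can lower the exponent by at most a constant factor.

# 1 Introduction

Quadratic optimization over one simplex admits a polynomial-time approximation scheme (PTAS). Bomze and de Klerk [2] obtain relative error $1/r$ from a grid with $O(n^r)$ points, and a rigorous bound with relative error $1/(r-1)$ from a linear program of the same size. Bomze and Schachinger [3, Section 3] remark that the PTAS extends to products of simplices, and propose to approximate their completely positive reformulation by tractable cones. We determine how large such approximations must be.

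Let $\Delta\subset\mathbb R^n$ be the standard simplex and $\Lambda=\Delta^m$. We write $z=(x^1,\dots,x^m)\in\Lambda$ and call the coordinates of $x^i$ the *labels* of block $i$. For a symmetric matrix $Q$ with $n\times n$ blocks $Q_{ij}$, put $q(z)=z^\top Qz$, and let $q_{\max}$ and $q_{\min}$ be the extreme values of $q$ on $\Lambda$. Then

$$q_{\max}=\max\{Q\bullet Z: Z\in\mathcal Z\},\qquad \mathcal Z=\operatorname{conv}\{zz^\top:z\in\Lambda\}.$$

The set $\mathcal Z$ is the feasible set of the conic program in [3, Theorem 3.1]. A convex set $\mathcal K\supseteq\mathcal Z$ of symmetric matrices is a *relaxation of accuracy* $\varepsilon>0$ if

$$\sup\{Q\bullet Z:Z\in\mathcal K\}\le q_{\max}+\varepsilon\,(q_{\max}-q_{\min})\quad\text{for all }Q. \tag{1}$$

It is *linear of size $R$* if it is an affine image of a polyhedron given by $R$ inequalities and any number of equations. It is *semidefinite of size $R$* if it is an affine image of an affine section of the cone of positive-semidefinite $R\times R$ matrices. These notions cover all linear and semidefinite outer approximations of the completely positive cone, whether inserted into the representation of [3] or into that of Burer [5]. Denote the smallest sizes by $\operatorname{lp}(m,n,\varepsilon)$ and $\operatorname{sdp}(m,n,\varepsilon)$.

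Our main result, Corollary 2.1, is that

$$\operatorname{lp}(m,n,\varepsilon)=\Theta\big(n^{\kappa_m(\varepsilon)}\big)\quad\text{as }n\to\infty$$

for an integer $\kappa_m(\varepsilon)$, with constants depending on $m$ and $\varepsilon$. We show $\kappa_1(\varepsilon)=\lceil1/\varepsilon\rceil+1$. Thus every level of the linear hierarchy in [2] has, up to a constant factor, the least size among all linear relaxations with its guarantee. For several blocks the relevant quantity is

$$\rho=\rho(\varepsilon)=\big(\sqrt{1+1/\varepsilon}-1\big)^2,\quad\text{equivalently}\quad 1/\varepsilon=\rho+2\sqrt\rho . \tag{2}$$

For $\varepsilon\le1/3$, and with $\{\rho\}$ denoting the fractional part, we prove

$$m\rho\;<\;\kappa_m(\varepsilon)\;<\;m\rho+m\,\frac{\{\rho\}(1-\{\rho\})}{\rho}+2\sqrt{m/\varepsilon}+3 . \tag{3}$$

For example, accuracy $1/3$ requires, and is achieved with, an exponent $m+O(\sqrt m)$. Applying [2] in every block gives the exponent $4m$.

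The grid with denominator $r$ is said in [3] to have a cardinality bounded by a polynomial of degree $r+1$. Its cardinality is in fact $\binom{n+r-1}{r}^m$, which has degree $mr$. We show that no other finite point set with the same guarantee lowers this degree (Theorem 2.4). For small $\varepsilon$, semidefinite relaxations also need an exponent of order $m/\varepsilon$ (Theorem 3.1).

# 2 Linear relaxations of multi-StQPs

We start from the reformulation-linearization hierarchy [16]. For $D\ge2$, a *functional of level $D$* is a linear functional $L$ on the polynomials in $z$ of degree at most $D$ such that $L(1)=1$ and, for monomials $w$ and all blocks $i$,

$$L(w)\ge0\ \text{ if }\deg w=D,\qquad \sum_a L(w\,x^i_a)=L(w)\ \text{ if }\deg w<D. \tag{4}$$

Let $\mathcal K_D$ be the set of all matrices $L(zz^\top)$. Evaluation at a point of $\Lambda$ satisfies (4). Hence $\mathcal K_D$ contains $\mathcal Z$, and it is linear of size $\binom{mn+D-1}{D}$. Define

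$$\kappa_m(\varepsilon)=\min\{D\ge2:\ \mathcal K_D\text{ has accuracy }\varepsilon\text{ for every }n\}. \tag{5}$$

Take any list $i_1,\dots,i_t$ of $t\le D$ blocks, with repetitions allowed. By (4), the numbers $L(x^{i_1}_{a_1}\cdots x^{i_t}_{a_t})$ form a probability distribution for the labels $(a_1,\dots,a_t)$. We say that such labels are *drawn from $L$*. Every sublist of a draw is again a draw from $L$.

Given $Q$, put

$$A_i=L\big((x^i)^\top Q_{ii}x^i\big)-\sum_a (Q_{ii})_{aa}L(x^i_a),\qquad A=\sum_{i=1}^m A_i .$$

Let $y=\sum_t\omega_te_{a_t}$ be a convex combination of unit vectors with fixed weights. Suppose that each of the random labels $a_t$, and each pair of them, is distributed as a draw from $L$ in block $i$. Separating the terms with equal indices $t$ gives

$$\mathbb E\,y^\top Q_{ii}y=L\big((x^i)^\top Q_{ii}x^i\big)-A_i\sum_t\omega_t^2 . \tag{6}$$

## 2.1 Rounding with shared and private samples

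Let $\varphi$ be the piecewise linear function on $[1,\infty)$ that interpolates $1/d$ at the positive integers $d$.

**Theorem 2.1** *For all $m$ and $n$,*

*(a) if $r\ge2$ is an integer, then $\mathcal K_{mr}$ has accuracy $1/(r-1)$;*

*(b) if the integers $c\ge m$ and $s\ge1$ satisfy $\rho(\varepsilon)\,\varphi(c/m)+1/s\le1$, then $\mathcal K_{c+s}$ has accuracy $\varepsilon$.*

**Proof.** Fix $Q$ and a functional $L$ of the level in question, and write $\ell=L(q)$. For $z\in\Lambda$, let $\hat z$ be the random vertex that takes label $a$ in block $i$ with probability $x^i_a$, independently over the blocks.

For (a), draw $r$ labels in each block, jointly from $L$, and let $x^i$ be the empirical distribution of those in block $i$. By (6), $\mathbb E q(z)=\ell-A/r$. Also $\mathbb Eq(\hat z)=\ell-A$. Hence

$$(r-1)\ell=r\,\mathbb Eq(z)-\mathbb Eq(\hat z)\le r\,q_{\max}-q_{\min},$$

which is (1) with $\varepsilon=1/(r-1)$.

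For (b), choose $(d_1,\dots,d_m)$ uniformly among the vectors with sum $c$ and entries in $\{\lfloor c/m\rfloor,\lceil c/m\rceil\}$. Then $\mathbb E(1/d_i)=\varphi(c/m)$. Draw $c$ *shared* labels jointly from $L$, with $d_i$ of them in block $i$.

Next, for each $i$, extend this draw by $s$ *private* labels in block $i$, using the conditional distribution given by $L$. Make these $m$ extensions independently, given the shared labels. Each extension uses only level $c+s$.

Put $\mu=1/(1+\sqrt\rho)$. Let $x^i$ give weight $(1-\mu)/d_i$ to each shared label of block $i$ and weight $\mu/s$ to each private one.

Given $(d_1,\dots,d_m)$, any two sampled labels are distributed as a draw from $L$, unless they are private labels of different blocks. Let $b_i$ be the first private label of block $i$, and put

$$C=\sum_{i\ne j}\Big[L\big((x^i)^\top Q_{ij}x^j\big)-\mathbb E\,(Q_{ij})_{b_ib_j}\Big].$$

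For $i\ne j$, the pairs of private labels have total weight $\mu^2$, and each has the law of $(b_i,b_j)$. Let $v$ be the vertex with labels $b_1,\dots,b_m$. Using (6), we obtain

$$\mathbb Eq(z)=\ell-\alpha A-\mu^2C,\qquad \mathbb Eq(\hat z)=\ell-A-\mu^2C,\qquad \mathbb Eq(v)=\ell-A-C,$$

where

$$\alpha=(1-\mu)^2\varphi(c/m)+\mu^2/s=\mu^2\big(\rho\,\varphi(c/m)+1/s\big)\le\mu^2\le1 .$$

Therefore some convex combination of $\mathbb Eq(z)$ and $\mathbb Eq(\hat z)$ equals

$$\ell-\mu^2(A+C)=(1-\mu^2)\ell+\mu^2\,\mathbb Eq(v).$$

It follows that $(1-\mu^2)\ell\le q_{\max}-\mu^2q_{\min}$. By (2), $\mu^2=\varepsilon/(1+\varepsilon)$, so this is (1). □

**Remark 2.1** *Assertion (a) is the blockwise form of the bound in [2], proved by sampling in the manner of [14, 8]. Conditioning on some labels and sampling the rest independently is familiar from correlation rounding [1], where the estimates depend on the number of labels. In (b), the two kinds of samples are weighted so that the losses $A$ and $C$ get the same coefficient. Only their sum must then be bounded, and the range of $q$ does this for every $n$.*

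## 2.2 Worst-case instances

The instances below come from constraint systems with two properties. Any $D$ positions can be labelled compatibly. Yet in every labelling of all positions, the compatible pairs form a graph with the sparsity property of the next theorem, for $d=D-1$.

**Theorem 2.2** *Let $G$ be a graph on more than $d\ge1$ vertices, every nonempty subgraph of which has a vertex of degree at most $d$. Let $N$ be the adjacency matrix of the complement of $G$. If $u\ge0$ has coordinate sum $m$ and $0<\delta\le1$, then*

$$u^\top u+\delta\,u^\top Nu\ \ge\ \frac{m^2}{d+1/\delta}.$$

**Proof.** Number the vertices so that $u_1\ge u_2\ge\cdots$, and let $f_j$ be the indicator vector of $\{1,\dots,j\}$. Let $N_0$ be the adjacency matrix of the graph in which all vertices beyond the first $d$ are pairwise adjacent and there are no other edges. We claim that $f_i^\top Nf_j\ge f_i^\top N_0f_j$ for $i\le j$.

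For $i\le d$ the right-hand side vanishes. Let $i>d$, and let $E_j$ be the number of edges of $G$ within $\{1,\dots,j\}$. Deleting vertices of degree at most $d$ until $d$ vertices remain shows $E_j\le dj-d(d+1)/2$, and likewise for $E_i$. Hence

$$f_i^\top Nf_j\ge i(j-1)-E_i-E_j\ge(i-d)(j-d-1)=f_i^\top N_0f_j .$$

Since $u$ is a non-negative combination of the $f_j$, the claim gives $u^\top Nu\ge u^\top N_0u=\tau^2-\sum_{j>d}u_j^2$, where $\tau=\sum_{j>d}u_j$. From $\delta\le1$ and the Cauchy–Schwarz inequality we conclude

$$u^\top u+\delta\,u^\top Nu\ge\sum_{j\le d}u_j^2+\delta\tau^2\ge\frac{(m-\tau)^2}{d}+\delta\tau^2\ge\frac{m^2}{d+1/\delta}.$$

□

**Theorem 2.3** *Suppose that $\mathcal K_D$ has accuracy $\varepsilon$ for every $n$. Then*

$$m\,(1+1/\varepsilon)\le\big(1+\delta(m-1)\big)\big(D-1+1/\delta\big)\quad\text{for all }0<\delta\le1. \tag{7}$$

**Proof.** *The instance.* Fix $k>D$, and let $V=\{1,\dots,m\}\times\{1,\dots,k\}$ be a set of *positions*, $k$ for each block. Let $\mathcal H$ be the family of all nonempty graphs with vertex set contained in $V$ and minimum degree at least $D$. Choose a root in every $H\in\mathcal H$. Introduce a bit $\xi_{H,e}$ for each $H\in\mathcal H$ and each edge $e$ of $H$. For each vertex $v$ of $H$, consider the equation

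$$\sum_{e\ni v}\xi_{H,e}\equiv\begin{cases}1&\text{if $v$ is the root of $H$,}\\0&\text{otherwise}\end{cases}\pmod 2. \tag{8}$$

A *label at $v$* is an assignment of all bits $\xi_{H,e}$ with $v\in e$ that satisfies all equations at $v$. Every position has the same number of labels. Block $i$ consists of the labels at its $k$ positions.

Two labels at different positions *clash* if they assign different values to a common bit. Define

$$P_{ab}=\begin{cases}1&\text{if $a$ and $b$ are at the same position,}\\ \delta&\text{if $a$ and $b$ clash,}\\0&\text{otherwise,}\end{cases}$$

and put $p(z)=z^\top Pz$. The entries of $P$ are at most $1$ in diagonal blocks and at most $\delta$ elsewhere. Thus

$$p_{\max}\le m\big(1+\delta(m-1)\big). \tag{9}$$

*The minimum.* Given $z\in\Lambda$, let $u_v$ be its total mass at position $v$. Independently at each position, choose a label with probability proportional to $z$, or arbitrarily if $u_v=0$. Let $G$ join the pairs of positions whose chosen labels do not clash, and let $N$ be the adjacency matrix of its complement. Then $p(z)=\mathbb E[u^\top u+\delta\,u^\top Nu]$.

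The graph $G$ contains no $H\in\mathcal H$. Otherwise the chosen labels would agree on each bit $\xi_{H,e}$, and adding (8) over the vertices of $H$ would give $0\equiv1$. So Theorem 2.2 applies with $d=D-1$, and

$$p_{\min}\ge\frac{m^2}{D-1+1/\delta}. \tag{10}$$

*The functional.* For $T\subseteq V$ with $|T|\le D$, let $\pi_T$ be the uniform distribution on the bit vectors $\xi$ that satisfy all equations at positions in $T$. Such a vector determines a label at each position in $T$, and these labels do not clash.

We check by induction on $|T|$ that $\pi_T$ exists and is consistent with the distributions for subsets. Let $v\in T$. Every $H$ containing $v$ has an edge from $v$ to a vertex outside $T$, because $v$ has degree at least $D$. Flipping the corresponding bit changes the left-hand side of (8) for this $H$ and $v$. It affects no other equation at $T$ and no label on $T\setminus\{v\}$.

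Hence, under $\pi_{T\setminus\{v\}}$, the event that all equations at $v$ hold has positive probability and is independent of the labels on $T\setminus\{v\}$. Conditioning on this event yields $\pi_T$ and preserves the law of those labels.

Given blocks $i_1,\dots,i_t$ with $t\le D$, choose a position in each of them, uniformly and independently. Let $T$ be the set of chosen positions and sample from $\pi_T$. Define $L(x^{i_1}_{a_1}\cdots x^{i_t}_{a_t})$ as the probability that the labels at the chosen positions are $a_1,\dots,a_t$. This does not depend on the order of the factors, and (4) follows from consistency.

Clashes never occur, and two positions chosen in the same block coincide with probability $1/k$. Therefore $L(p)=m/k$. Applying (1) to $Q=-P$ gives

$$(1+\varepsilon)\,p_{\min}\le\varepsilon\,p_{\max}+m/k .$$

Insert (9) and (10) and let $k\to\infty$ to obtain (7). □

**Remark 2.2** *For a single graph, (8) is Tseitin's contradictory system [17], which also underlies the construction of Cai, Fürer and Immerman [6]. A single system forces only one clash. Superposing the systems of all graphs in $\mathcal H$ forces enough clashes that a small penalty $\delta$ suffices, and this keeps the range (9) small.*

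## 2.3 Arbitrary linear relaxations

We now show that any improvement on the guarantee of level $D$ costs as much, up to a constant factor, as level $D+1$.

**Theorem 2.4** *Let $D\ge2$, and suppose that $\mathcal K_D$ fails to have accuracy $\varepsilon$ for some block size $n_0$. Then there is $\gamma>0$ such that $\operatorname{lp}(m,n,\varepsilon)\ge\gamma\,n^{D+1}$ for all large $n$.*

**Proof.** For block size $n_0$, take $Q$ and a functional $L$ of level $D$ with

$$L(q)>\beta:=(1+\varepsilon)q_{\max}-\varepsilon q_{\min}.$$

Fix $k$ so large that $2\theta:=L(q)-A/k-\beta>0$. Fix also a positive number $B\ge\beta-q_{\min}$. Let $n\ge k$, and let $\mathcal K$ be a linear relaxation of size $R$ and accuracy $\varepsilon$ for block size $n$.

*A factorization.* Let $\chi$ map each of the $mn$ labels to one of the $n_0$ original labels of the same block. Expectations below refer to a uniformly random $\chi$. Put $(Q^\chi)_{ab}=Q_{\chi(a)\chi(b)}$. The corresponding form takes its values on $\Lambda$ in $[q_{\min},q_{\max}]$, so $Q^\chi\bullet Z\le\beta$ on $\mathcal K$.

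Let $S$ range over the sets consisting of $k$ labels from each block, and let $z_S$ give weight $1/k$ to each member of $S$. Put

$$f_S(\chi)=\beta-z_S^\top Q^\chi z_S\in[0,B].$$

By Farkas' lemma, the slack of $Q^\chi\bullet Z\le\beta$ is a non-negative constant plus a non-negative combination of the $R$ slacks describing $\mathcal K$. Evaluating at a fixed preimage of $z_Sz_S^\top$ gives

$$f_S(\chi)=\sum_{j}\lambda_j(S)\,g_j(\chi),\qquad\lambda_j\ge0,\quad g_j\ge0, \tag{11}$$

with at most $R+1$ terms. Discard the functions $g_j$ that vanish identically, and normalize the others by $\mathbb Eg_j=1$. With $t_j=\log\max g_j\ge0$, equation (11) implies

$$\sum_j\lambda_j(S)\le B\qquad\text{and}\qquad\lambda_j(S)\le Be^{-t_j}. \tag{12}$$

*A signed density.* For $T\subseteq S$ with $|T|\le D$, let $w_T(\chi)$ be the density of the law under which the restriction $\chi_T$ is drawn from $L$ and the other values of $\chi$ are independent and uniform. By (4), $\mathbb E[w_T\mid\chi_U]=w_{T\cap U}$ for every $U$. Put

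$$\sigma_S=\sum_{T\subseteq S,\ |T|\le D}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}w_U .$$

Let $T_0\subseteq S$ with $|T_0|\le D$. Conditioning on $\chi_{T_0}$ annihilates the inner sum unless $T\subseteq T_0$. Möbius inversion then gives

$$\mathbb E[\sigma_S\mid\chi_{T_0}]=w_{T_0}\ge0 . \tag{13}$$

The number $W=\max|\sigma_S|$ depends on neither $n$ nor $S$. Each term of $f_S$ involves at most two values of $\chi$. So (13) and the calculation leading to (6) yield

$$\mathbb E[\sigma_Sf_S]=\beta-L(q)+A/k=-2\theta . \tag{14}$$

*The contribution of one term.* Choose $\eta>0$ with $BW\sqrt{2\eta}=\theta$. Fix $j$. For a set $J$ of labels, write $g^J=\mathbb E[g_j\mid\chi_J]$ and $h(J)=\mathbb E[g^J\log g^J]\in[0,t_j]$.

Start with $J=\emptyset$, and replace $J$ by $J\cup S$ as long as some $S$ satisfies $h(J\cup S)>h(J)+\eta$. The process stops at a set $J=J_j$ with

$$|J_j|\le mk\,t_j/\eta . \tag{15}$$

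For every $S$, the relative entropy of $g^{J\cup S}$ with respect to $g^J$ equals $h(J\cup S)-h(J)\le\eta$. Pinsker's inequality gives $\mathbb E|g^{J\cup S}-g^J|\le\sqrt{2\eta}$. Conditioning on $\chi_S$, we obtain $\mathbb E|g^S-g^{S\cap J}|\le\sqrt{2\eta}$.

If $|S\cap J_j|\le D$, then $\mathbb E[\sigma_Sg^{S\cap J}]\ge0$ by (13), and therefore

$$\mathbb E[\sigma_Sg_j]=\mathbb E[\sigma_Sg^S]\ge-W\sqrt{2\eta}.$$

In every case, $\mathbb E[\sigma_Sg_j]\ge-W$.

*Counting.* Combining these two estimates with (11), (12) and (14) gives, for every $S$,

$$\theta\le BW\sum_{j:\ |S\cap J_j|>D}e^{-t_j}.$$

A uniformly random $S$ contains $D+1$ prescribed labels with probability at most $(k/n)^{D+1}$. Averaging over $S$ and using (15), we arrive at

$$\frac{\theta}{BW}\le\Big(\frac{mk^2}{\eta n}\Big)^{D+1}\sum_j\frac{t_j^{D+1}e^{-t_j}}{(D+1)!}\le(R+1)\Big(\frac{mk^2}{\eta n}\Big)^{D+1}.$$

None of $\theta,B,W,k,\eta$ depends on $n$, and the assertion follows. □

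**Remark 2.3** *The factorization (11) goes back to Yannakakis [18], and for approximate formulations to [4]. The comparison of arbitrary linear programs with a hierarchy, by entropy and random restriction, is due to Chan, Lee, Raghavendra and Steurer [7]. They show for Boolean constraint satisfaction that size $n^{D/2}$ achieves no more than level $D$; see [13, 12] for stronger versions. The proof above follows their method. To reach the exact order $n^{D+1}$, it charges each term with its own weight $e^{-t_j}$, which absorbs the size of $J_j$.*

**Corollary 2.1** *Let $m\ge1$ and $\varepsilon>0$ be fixed. Then*

*(a) $\operatorname{lp}(m,n,\varepsilon)=\Theta(n^{\kappa_m(\varepsilon)})$ as $n\to\infty$;*

*(b) $\kappa_1(\varepsilon)=\lceil1/\varepsilon\rceil+1$;*

*(c) $m\rho<\kappa_m(\varepsilon)\le m(\lceil1/\varepsilon\rceil+1)$, and (3) holds if $\varepsilon\le1/3$.*

**Proof.** Theorem 2.1(a) gives $\kappa:=\kappa_m(\varepsilon)\le m(\lceil1/\varepsilon\rceil+1)$, so $\kappa$ is finite.

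The upper bound in (a) is attained by $\mathcal K_\kappa$. If $\kappa\ge3$, the lower bound is Theorem 2.4 with $D=\kappa-1$. If $\kappa=2$, note that (1) makes $\mathcal K$ bounded, so the affine map onto $\mathcal K$ is constant along the lineality space of the polyhedron. Hence $R\ge\dim\mathcal K\ge\dim\mathcal Z\ge\binom{n+1}2-1$.

For (b), take $m=\delta=1$ in (7) to get $\kappa\ge1+1/\varepsilon$.

For the lower bound in (c), take $\delta=1/\sqrt{m\kappa}$ in (7). This gives

$$m(1+1/\varepsilon)<(1+\delta m)(\kappa+1/\delta)=\big(\sqrt\kappa+\sqrt m\big)^2,$$

that is, $\kappa>m\rho$.

Finally let $\varepsilon\le1/3$, so that $\rho\ge1$. For $x\ge1$ and $j=\lfloor x\rfloor$, put

$$\psi(x)=2j+1-\frac{j(j+1)}x=x+\frac{\{x\}(1-\{x\})}{x}.$$

Then $\varphi(\psi(x))=1/x$. The function $\psi$ is continuous, and its slope on $[\rho,\infty)$ is at most $1+1/\rho$. Choose

$$h=\big\lceil\sqrt{m/\varepsilon}\,\big\rceil,\qquad s=h+1,\qquad c=\lceil m\,\psi(\rho+\rho/h)\rceil .$$

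Since $\varphi$ decreases, $\rho\,\varphi(c/m)\le h/(h+1)=1-1/s$. By Theorem 2.1(b) and $\rho+1\le1/\varepsilon$,

$$\kappa\le c+s<m\psi(\rho)+\frac{m(\rho+1)}h+h+2<m\psi(\rho)+2\sqrt{m/\varepsilon}+3 .$$

□

For $\varepsilon\le1/3$, the fractional-part term in (3) is at most $m/(4\rho)\le3m\varepsilon/4$. This gives the estimate in the abstract, with an absolute constant. In particular, $\varepsilon\kappa_m(\varepsilon)/m\to1$ as $\varepsilon\to0$, uniformly in $m$. The term vanishes when $\rho$ is an integer, so

$$\lim_{m\to\infty}\frac1m\,\kappa_m\Big(\frac1{j+2\sqrt j}\Big)=j\qquad\text{for }j=1,2,\dots$$

Moreover, $\rho=1/\varepsilon-2/\sqrt\varepsilon+O(1)$. For every $m\ge2$ and small $\varepsilon$, the blockwise exponent $m(\lceil1/\varepsilon\rceil+1)$ thus exceeds the optimal one by $\Theta(m/\sqrt\varepsilon)$, whereas it is optimal for $m=1$.

## 2.4 Finite point sets

The saving just described is not available to methods that evaluate $q$ on a prescribed set of points. This is the statement on point sets announced in the introduction (where it is referred to by the number of this subsection).

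**Theorem 2.5** *Fix integers $m\ge1$ and $r\ge2$. The least cardinality of a set $\Gamma\subset\Lambda$ with*

$$\max_{z\in\Gamma}q(z)\ge q_{\max}-\tfrac1r(q_{\max}-q_{\min})\quad\text{for all }Q \tag{16}$$

*is $\Theta(n^{mr})$ as $n\to\infty$.*

**Proof.** In the proof of Theorem 2.1(a), let $L$ be evaluation at a maximizer. Then $\ell=q_{\max}$ and $A=\ell-\mathbb Eq(\hat z)\le q_{\max}-q_{\min}$. So the grid with denominator $r$ satisfies (16).

Conversely, let $\Gamma$ satisfy (16). Put $k=2mr^2$ and $\eta=1/(4mkr^2)$. For sets $S_i$ of $k$ labels in block $i$, consider

$$q(z)=\sum_i\ \sum_{a,b\in S_i,\ a\ne b}x^i_ax^i_b .$$

Here $q_{\min}=0$ and $q_{\max}=m(1-1/k)$.

Call a label *heavy* for $z$ if its weight exceeds $\eta$, and let $d_i$ count the heavy labels in $S_i$. Pairs of heavy labels in block $i$ contribute at most $1-1/d_i$ if $d_i\ge1$, and zero otherwise. In both cases this is at most $1-2/r+d_i/r^2$. The other pairs contribute at most $2k\eta$ per block. If $\sum_id_i<mr$, then

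$$q(z)\le m\Big(1-\frac1r\Big)-\frac1{2r^2}<\Big(1-\frac1r\Big)q_{\max}.$$

So for every choice of the $S_i$, some $z\in\Gamma$ has at least $mr$ heavy labels in their union. A fixed $z$ has at most $m/\eta$ heavy labels. It therefore serves at most a fraction $(mk/(\eta n))^{mr}$ of the choices, and $|\Gamma|\ge(\eta n/(mk))^{mr}$. □

For one simplex, the error $1/r$ was known to be tight for the regular grid [8, Example 2]. Theorem 2.5 concerns all point sets.

# 3 Semidefinite relaxations of multi-StQPs

Placing the slacks of a linear relaxation on a diagonal shows $\operatorname{sdp}(m,n,\varepsilon)\le\operatorname{lp}(m,n,\varepsilon)$. For a lower bound we use two published results.

The first is due to Grigoriev [10] and Schoenebeck [15]. There are a positive integer $K$ and a constant $c_0>0$ such that, for all large $N$, some system of $KN$ parity equations in $N$ bits, each on three distinct bits, has the following properties. If $F(y)$ counts the equations violated by $y\in\{0,1\}^N$, then $F(y)\ge\frac25KN$ for all $y$. Moreover, for no $\theta>0$ is $F-\theta$ a sum of squares of polynomials of degree at most $c_0N$ on $\{0,1\}^N$.

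The second is due to Lee, Raghavendra and Steurer [13, Theorem 1.8]. Let $f\ge0$ on $\{0,1\}^N$, and let $d+2$ be the least degree of a sum-of-squares representation of $f$ there. Suppose that

$$f(\chi_S)=X_\chi\bullet Y_S\quad\text{for all }\chi\in\{0,1\}^\nu\text{ and all }N\text{-subsets }S\subseteq\{1,\dots,\nu\},$$

where $\nu\ge2N$ and the matrices $X_\chi$, $Y_S$ are positive-semidefinite. Then their order is at least $C_f(\nu/\log\nu)^{d/4}$, with $C_f>0$ depending only on $f$.

**Theorem 3.1** *There are absolute constants $c_1,\varepsilon_0>0$ such that, for every $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\operatorname{sdp}(m,n,\varepsilon)\ge n^{c_1m/\varepsilon}\quad\text{for all sufficiently large }n.$$

**Proof.** Put $r=K\lfloor1/(100K\varepsilon)\rfloor$ and $N=mr/K$. If $\varepsilon_0$ is small, then $N\ge m/(200K\varepsilon)$ is large enough for a system as above to exist. Distribute its $mr$ equations evenly among the blocks.

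Let $\nu=\lfloor(n/r)^{1/3}\rfloor$. Give each equation $e$ the labels $(e;j_1,j_2,j_3)$ with $1\le j_1,j_2,j_3\le\nu$, and fill up each block to $n$ labels with dummies. Given $\chi\in\{0,1\}^\nu$, the label $(e;j_1,j_2,j_3)$ assigns the values $\chi_{j_1},\chi_{j_2},\chi_{j_3}$ to the three bits of $e$. Call it *live* if this assignment satisfies $e$. Dummies are not live.

For $z\in\Lambda$, let $u_e$ be the mass of the live labels of $e$. Let $w_{v0}$ and $w_{v1}$ be the masses of the live labels that assign $0$ and $1$ to bit $v$. Let $d_v$ be the number of equations containing $v$. Omitting bits with $d_v=0$, define

$$p_\chi(z)=\sum_e\Big(u_e-\frac1r\Big)^2+\sum_v\frac{w_{v0}w_{v1}}{d_v}. \tag{17}$$

Since the block sums equal one, $p_\chi$ agrees on $\Lambda$ with a form $z^\top P_\chi z$.

The part of the first sum belonging to one block is convex and at most $1$ at the vertices. Further, $w_{v0}+w_{v1}\le d_v$, so the second sum is at most $\sum_v(w_{v0}+w_{v1})/4\le3m/4$. Thus $p_\chi\le2m$.

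For a lower bound, give each bit the value with the larger mass, and put $w_v=\min(w_{v0},w_{v1})$. This assignment violates a set $U$ of at least $2mr/5$ equations. Every live label of an equation in $U$ disagrees with the assignment in some bit, so $\sum_{e\in U}u_e\le\sum_vw_v$. By Cauchy–Schwarz and $\sum_vd_v=3mr$,

$$\frac{2m}5\le\frac{|U|}r\le\sum_e\Big|u_e-\frac1r\Big|+\sum_vw_v\le\sqrt{4mr\,p_\chi(z)} .$$

Hence $p_\chi\ge m/(25r)$.

Let $\mathcal K$ be a semidefinite relaxation of size $R$ and accuracy $\varepsilon$. By (1) and $r\le1/(100\varepsilon)$,

$$P_\chi\bullet Z\ge\frac m{25r}-2m\varepsilon\ge\frac m{50r}\quad\text{for all }Z\in\mathcal K. \tag{18}$$

For $S=\{j_1<\dots<j_N\}\subseteq\{1,\dots,\nu\}$, let $z_S$ put weight $1/r$ on the label $(e;j_a,j_b,j_c)$ for each equation $e$ with bits $a,b,c$. At $z_S$ the second sum in (17) vanishes and the first equals $F(\chi_S)/r^2$. So the slack of (18) at $z_Sz_S^\top$ is $f(\chi_S)$, where

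$$f=F/r^2-m/(50r)\ge0 .$$

Pass to the smallest face of the semidefinite cone that contains the section describing $\mathcal K$, so that Slater's condition holds. Conic duality expresses the slack of (18) as $X\bullet Y$ plus a non-negative constant, where $Y$ is the matrix variable and $X$ is positive-semidefinite; cf. [9]. Evaluating at preimages of the matrices $z_Sz_S^\top$ gives a factorization $f(\chi_S)=X_\chi\bullet Y_S$ of order at most $R+1$.

The function $f$ does not depend on $n$, and its sum-of-squares degree exceeds $2c_0N$. Therefore

$$R+1\ge C_f\,(\nu/\log\nu)^{(c_0N-1)/2}=n^{(c_0N-1)/6-o(1)} .$$

As $N\ge m/(200K\varepsilon)$, the assertion follows for small enough $c_1$ and $\varepsilon_0$. □

Harrow, Natarajan and Wu [11] combined the same two results to bound relaxations of separable quantum states. The lower bounds for Boolean constraint satisfaction in [7, 12, 13] concern many blocks with two labels each. The additional step here is (17), which packs $r$ equations into every block while keeping the range of order $m$. This produces the product of $m$ and $1/\varepsilon$ in the exponent of $n$.

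Two questions remain open. For $m\ge2$, we have located $\kappa_m(\varepsilon)$ only within the bounds of Corollary 2.1, and we do not know whether the fractional-part term in (3) is needed. For semidefinite relaxations the exponent has order $m/\varepsilon$ when $\varepsilon$ is small, but its leading constant is not determined.
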